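\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sharp Epidemic Thresholds for the Adaptive SIS Model over Random Trees with Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the adaptive susceptible-infected-susceptible (ASIS) model, an infected node recovers at rate $\delta$ and cuts each of its edges at rate $\phi$, and cut edges return at rate $\psi$. Ogura and Preciado showed that adaptation multiplies the spectral lower bound on the epidemic threshold by $1+\omega$, where $\omega=\phi/(\delta+\psi)$. We determine the threshold itself, to leading order and for fixed rates, over Galton--Watson trees with increasingly large hubs. For degree distributions with a bounded moment of order above two and a branching factor bounded away from one, adaptation multiplies the threshold by
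\[
\Bigl[\Bigl(1+\frac{\phi}{\psi}\Bigr)\frac{\delta+\psi+\phi}{\psi+\delta/(1+2\omega)}\Bigr]^{1/2}.
\]
This exceeds $1+\omega$ whenever $\phi>0$, and it diverges as $\psi\to0$. For truncated power laws of exponent $\tau$, the same factor applies when $5/2<\tau<3$, whereas the factor is $1+\omega$ when $2<\tau<5/2$. The new constant comes from an optimal control problem for the extinction of a hub, which we solve exactly. The proofs use no moment closure and no monotonicity of the process.
\end{abstract}

\maketitle

\section{Introduction}

People change their contacts in response to disease, and these changes alter the course of the disease. Since the work of Gross et al.~\cite{Gross}, a central question about such adaptive networks has been how far adaptation moves the epidemic threshold. The ASIS model~\cite{Guo,OP} poses the question over a prescribed contact graph, whose edges are suspended near infected nodes and later restored. Ogura and Preciado~\cite{OP} proved that over a finite graph of spectral radius $\rho$ the infection decays exponentially if
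\begin{equation}\label{eq:OP}
\frac{\beta}{\delta}<\frac{1+\omega}{\rho},\qquad \omega=\frac{\phi}{\delta+\psi},
\end{equation}
where $\beta$ is the infection rate. Their simulations on small graphs agree well with this bound. This suggests that adaptation multiplies the true threshold by $1+\omega$, whatever the topology.

Networks with hubs are the natural test of this suggestion. In the static SIS model, a node of large degree and its neighbors reinfect each other for a long time~\cite{Pemantle,CD,MVY}. For degree $d$ and $\delta=1$, this time is $\exp((1+o(1))\beta^2d)$. Huang and Durrett~\cite{HDper} used this estimate to find sharp thresholds on periodic trees; see also~\cite{Fernley,Equal}. On a Galton--Watson tree, the static threshold is positive exactly when the offspring distribution has an exponential moment~\cite{HD,BNNS}. Nam, Nguyen, and Sly~\cite{NNS} found its asymptotics for distributions concentrated around a large mean, and pointed out that truncated heavy tails behave differently. For power laws, Castellano and Pastor-Satorras~\cite{CPS} argued that hubs take control of the threshold when the exponent exceeds $5/2$.

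Much less is known rigorously for adaptive networks. An additional infection also removes edges, so the usual monotone couplings and duality are not available. Chatterjee, Sivakoff, and Wascher~\cite{CSW} analyzed a different avoidance rule on lines, cycles, and stars. Fernley, M\"orters, and Ortgiese~\cite{FMO} bounded the threshold of an adaptively rewired Erd\H{o}s--R\'enyi graph. Random trees whose edges switch independently of the infection are studied in~\cite{COSS}. We know of no earlier sharp threshold for the ASIS model in a regime governed by hubs.

In this paper, we find such thresholds over Galton--Watson trees, which are the local limits of uncorrelated random networks. We keep $\delta,\phi,\psi$ fixed and let the hubs grow. We treat general degree distributions with a bounded moment of order above two and a branching factor bounded away from one, as well as truncated power laws with exponent in $(2,3)\setminus\{5/2\}$. In these families, the factor $1+\omega$ is correct only for exponents below $5/2$. In all the other cases it is replaced by one larger, explicit constant. We also show that hubs live as long as this constant predicts in \emph{every} finite graph, when $\beta$ is small and $\beta^2d$ is large. Finally, we describe the consequences for the choice of adaptation rates.

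\section{ASIS Model over Random Trees}

Each node $i$ of a contact graph is susceptible ($x_i=0$) or infected ($x_i=1$). Each edge $\{i,j\}$ is present ($a_{ij}=1$) or cut ($a_{ij}=0$). We use the homogeneous model of~\cite{OP}, whose transition rates are
\begin{align*}
x_i&:0\to1\ \text{ at rate }\ \beta\textstyle\sum_j a_{ij}x_j, & x_i&:1\to0\ \text{ at rate }\ \delta,\\
a_{ij}&:1\to0\ \text{ at rate }\ \phi(x_i+x_j), & a_{ij}&:0\to1\ \text{ at rate }\ \psi.
\end{align*}
The rates $\delta,\psi>0$ and $\phi\ge0$ are fixed throughout. The case $\phi=0$ is the static SIS model.

Let the contact graph be a Galton--Watson tree with offspring variable $D$ of mean $m\in(1,\infty)$. For a network with degree distribution $(p_k)$, the relevant law is $P(D=k)\propto(k+1)p_{k+1}$. Initially, only the root is infected and all edges are present. Since $m<\infty$, only finitely many nodes are reached in finite time.

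The epidemic \emph{survives} if infinitely many nodes are eventually infected with positive probability, averaged over the tree. Otherwise it \emph{dies out}. We do not assume that survival is monotone in $\beta$, so we define
\[
\beta_c^-=\inf\{\beta:\text{the epidemic survives}\},\qquad
\beta_c^+=\sup\{\beta:\text{the epidemic dies out}\}.
\]
Along a sequence of offspring distributions, $\beta_c\sim f$ means that both $\beta_c^-/f$ and $\beta_c^+/f$ tend to one.

\section{Epidemic Thresholds}

Our results are expressed through the \emph{hub exponent}
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{\psi}{\psi+\phi}\cdot\frac{\psi+\delta/(1+2\omega)}{\delta+\psi+\phi}.
\end{equation}
If $\phi=0$, then $\Gamma=1$. If $\phi>0$, each of the two factors is less than $1/(1+\omega)$, so $\Gamma^{-1/2}>1+\omega$.

We first consider general distributions. Fix $\gamma>0$ and $K>1$, and assume that
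\begin{equation}\label{eq:class}
m\ge1+\gamma,\qquad E[D^{1+\gamma}]\le K.
\end{equation}
We measure the scarcity of hubs by the tail rate
\[
\alpha=\inf_{d\ge d_0}\frac1d\log\frac{1}{d\,P(D\ge d)},\qquad d_0=\lceil K^{2/\gamma}\rceil,
\]
where $d$ runs over the integers.

\begin{theorem}\label{thm:general}
Along any sequence of offspring distributions satisfying \eqref{eq:class} and $0<\alpha\to0$,
\[
\frac{\beta_c}{\delta}\sim\frac1{\sqrt\Gamma}\sqrt{\frac{\alpha\log(1/\alpha)}{2\log m}}.
\]
\end{theorem}

For example, a power law $p_k\propto k^{-\tau}$, $k\ge2$, with $\tau>3$ has $\alpha\sim(\tau-3)(\log\kappa)/\kappa$ when it is truncated at a large degree $\kappa$. With an exponential cutoff $e^{-k/\kappa}$, it has $\alpha\sim1/\kappa$. Heavier tails show a change of law.

\begin{theorem}\label{thm:power}
Let $P(D=k)\propto(k+1)^{1-\tau}$ for $1\le k\le\kappa$. As $\kappa\to\infty$,
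\[
\frac{\beta_c}{\delta}\sim
\begin{cases}
\dfrac{1+\omega}{m}, & 2<\tau<5/2,\\[3mm]
\dfrac1{\sqrt\Gamma}\sqrt{\dfrac{(\tau-5/2)\log\kappa}{\kappa}}, & 5/2<\tau<3.
\end{cases}
\]
\end{theorem}

Both theorems include $\phi=0$. Hence the ratio of the adaptive threshold to the static one tends to $1+\omega$ in the first case of Theorem~\ref{thm:power}, and to $\Gamma^{-1/2}$ in all the other cases. For $\phi=2\delta$ and $\psi=\delta$, these factors are $2$ and $3$.

From now on we choose the unit of time so that $\delta=1$. Constants may depend on $\phi$, $\psi$, and a small parameter $\varepsilon$. We put
\[
B=1+\psi+\phi,\qquad \bar a=\frac{\psi}{\psi+\phi},\qquad \bar q=\frac{(1+\psi)\bar a}{B+\phi},
\qquad\text{so that}\qquad \Gamma=\frac{\psi\bar a+\bar q}{B}.
\]

\subsection{Lifetime of a hub}

Consider a hub in state $x(t)$ with $n$ neighbors. Suppose that $na$ of its edges are present, that $\beta np$ neighbors are infected, and that $\beta nq$ infected neighbors are joined to it by a present edge. For small $\beta$, these variables approximately follow
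\begin{equation}\label{eq:fluid}
a'=\psi-(\psi+\phi x)a,\qquad p'=xa-p,\qquad q'=xa+\psi p-(B+\phi x)q.
\end{equation}
For $x\equiv1$, the equilibrium is $(\bar a,\bar a,\bar q)$. A susceptible hub is reinfected at rate $\beta^2nq$. The exponential cost of a trajectory $x$ is therefore $\beta^2n\int(1-x)q$, and we must find the cheapest way to extinction. The answer is not evident: time spent susceptible lets the neighbors recover, but it also lets the edges return. The next lemma shows that recovering once and for all is optimal.

\begin{lemma}\label{lem:control}
For every measurable $x:[0,t]\to[0,1]$, the solution of \eqref{eq:fluid} started at $(\bar a,\bar a,\bar q)$ satisfies
\[
p(t)+\int_0^t(1-x)q\ \ge\ \frac{\psi p(t)+q(t)}{B}+\int_0^t(1-x)q\ \ge\ \Gamma .
\]
The second inequality is an equality for $x\equiv0$.
\end{lemma}

We prove the lemma in Appendix~\ref{app:control}. In Appendix~\ref{app:survival}, we deduce the following bound for the stochastic process.

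\begin{theorem}\label{thm:hub}
For every $\varepsilon\in(0,\Gamma)$ there are $c,\beta_0,s_0>0$ with the following property. Let $y$ be a node of degree $d$ in any finite graph, and let $\beta\le\beta_0$ and $\beta^2d\ge s_0$. From any state in which $y$ is infected, the epidemic lasts for time $\exp((\Gamma-\varepsilon)\beta^2d)$ with probability at least $c$.
\end{theorem}

\subsection{Conditions for survival and extinction}

The next two propositions are proved in Appendices~\ref{app:survival} and~\ref{app:extinction}. Their constants do not depend on the law of $D$.

\begin{proposition}\label{prop:survival}
For every $\varepsilon>0$ there are $c,\beta_0,s_0>0$ with the following property. Let $\beta\le\beta_0$, and let $d,\ell$ be integers with $\beta^2d\ge s_0$ and $1\le\ell\le\beta^2d$. If
\begin{equation}\label{eq:survival}
c\,d\,P(D\ge d)\,m^{\ell-1}\min\bigl\{1,(c\beta)^\ell e^{(\Gamma-\varepsilon)\beta^2d}\bigr\}>1,
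\end{equation}
then the epidemic survives at every infection rate $\beta'\ge\beta$.
\end{proposition}

For the converse, fix $\varepsilon\in(0,1/4)$ and define
\begin{equation}\label{eq:T}
\mu=\beta^{1-2\varepsilon},\qquad \Delta=\beta^{\varepsilon-2},\qquad
T(d)=\begin{cases}1+\beta^5,&d\le\Delta,\\ 2e^{(\Gamma+\varepsilon)\beta^2d},&d>\Delta.\end{cases}
\end{equation}

\begin{proposition}\label{prop:extinction}
There is $\beta_0>0$ with the following property. Let $\beta\le\beta_0$, and suppose that some $\theta\in(0,1]$ and $r>0$ satisfy
\begin{equation}\label{eq:extinction}
\mu^\theta\Bigl(E\bigl[D\,T(D)^\theta e^{rD}\bigr]+r^{-1}E\bigl[T(D)^\theta-1\bigr]\Bigr)<1.
\end{equation}
Then the epidemic dies out at every infection rate $\beta'\le\beta$.
\end{proposition}

\subsection{Derivation of the thresholds}

In each proof, $\beta_*$ denotes the claimed threshold. We fix $\xi\in(0,1)$ and then take $\varepsilon$ sufficiently small.

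\begin{proof}[Proof of Theorem~\ref{thm:general}]
We have $1+\gamma\le m\le K$ and
\begin{equation}\label{eq:star}
\alpha=\beta_*^{2+o(1)},\qquad \Gamma\beta_*^2=(1+o(1))\frac{\alpha\log(1/\beta_*)}{\log m}.
\end{equation}
The definition of $\alpha$ and Markov's inequality give
\begin{equation}\label{eq:tail}
d\,P(D\ge d)\le\min\{e^{-\alpha d},d^{-\gamma/2}\},\qquad d\ge d_0.
\end{equation}

Let $\beta=(1+\xi)\beta_*$. Choose $d\ge d_0$ with $dP(D\ge d)\ge e^{-(1+\varepsilon)\alpha d}$. By \eqref{eq:tail}, $(1+\varepsilon)\alpha d\ge(\gamma/2)\log d$. Hence $d\to\infty$ and $\alpha d\to\infty$. Put $\ell=1+\lceil(1+2\varepsilon)\alpha d/\log m\rceil$. By \eqref{eq:star}, $\ell=o(\beta^2d)$ and
\[
\frac{(\Gamma-\varepsilon)\beta^2d}{\ell\log(1/c\beta)}\to\frac{(1-\varepsilon/\Gamma)(1+\xi)^2}{1+2\varepsilon}>1.
\]
The minimum in \eqref{eq:survival} thus equals one, and the left-hand side is at least $ce^{\varepsilon\alpha d}\to\infty$. Therefore $\beta_c^+\le\beta$ eventually.

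Now let $\beta=(1-\xi)\beta_*$, and take
\[
\theta=\frac{(1+\xi)\log m}{\log(1/\mu)},\qquad r=\frac{\xi\alpha}2,\qquad b=\Bigl(1-\frac\xi2\Bigr)\alpha .
\]
By \eqref{eq:star}, eventually $\theta\le1$ and $\theta(\Gamma+\varepsilon)\beta^2+r\le b$. Interpolating in \eqref{eq:tail} gives $dP(D\ge d)\le e^{-(1-\xi/4)\alpha d}d^{-\chi}$, where $\chi=\gamma\xi/8$. Summation by parts then yields, for $k\ge d_0$,
\[
E[De^{bD};D\ge k]\le k^{-\chi}+\sum_{d>k}\Bigl(\frac1d+\alpha\Bigr)e^{-\xi\alpha d/4}d^{-\chi}\le Ck^{-\chi},
\]
with $C$ depending only on $\gamma$ and $\xi$. Since $b\to0$, it follows that $E[De^{bD}]=m+o(1)$. It also follows that
\[
E[DT(D)^\theta e^{rD}]\le m+o(1),\qquad E[T(D)^\theta-1]\le\beta^5+2C\Delta^{-1-\chi}.
\]
The last bound is $o(r)$ when $(2-\varepsilon)(1+\chi)>2$. As $\mu^\theta=m^{-1-\xi}$, the left-hand side of \eqref{eq:extinction} is at most $(1+\gamma)^{-\xi}+o(1)$. Therefore $\beta_c^-\ge\beta$ eventually.
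\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Here $m\asymp\kappa^{3-\tau}$ and $P(D\ge d)\le Cd^{2-\tau}$. Also $P(D\ge(1-\varepsilon)\kappa)\ge c\kappa^{2-\tau}$.

First let $\tau>5/2$, so that $\beta_*=\kappa^{-1/2+o(1)}$ and $e^{\Gamma\beta_*^2\kappa}=\kappa^{\tau-5/2}$. For $\beta=(1+\xi)\beta_*$, take $\ell=1$ and $d=\lceil(1-\varepsilon)\kappa\rceil$. The left-hand side of \eqref{eq:survival} is at least
\[
\kappa^{3-\tau+o(1)}\min\{1,\kappa^{-1/2+(1+\xi)(\tau-5/2)}\}\to\infty.
\]
For $\beta=(1-\xi)\beta_*$, take $\theta=1$ and $r=1/\kappa$. The left-hand side of \eqref{eq:extinction} is at most
\[
C\mu\bigl(m+\kappa\beta^5+\kappa P(D>\Delta)T(\kappa)\bigr)\le\kappa^{-\xi(\tau-5/2)+O(\varepsilon)}\to0.
\]

Now let $\tau<5/2$. When a node is first infected, its children are susceptible and their edges are present. A first-step calculation shows that a given child is infected before the node first recovers with probability $\beta/(\beta+1+\omega)$. Transmissions during first infectious periods use separate clocks for different parents, so they form a Galton--Watson process. Hence $\beta_c^+\le(1+\omega)/(m-1)$.

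Conversely, let $\beta\le(1-\xi)(1+\omega)/m$, so that $\beta^2\kappa\to0$. Truncate the tree at generation $k$ and fix a node $v$ of that generation. Let $|u|$ be the distance from $u$ to $v$. Let $a_u$ be the state of the edge from $u$ toward $v$, and set $a_v=1$. We use a linear function of the variables of~\cite{OP}:
\[
F=\sum_u\varrho^{|u|}x_u\Bigl(\varepsilon+\frac{\psi+a_u}{1+\psi}\Bigr),\qquad \varrho=\frac{(1+\varepsilon)\beta}{1+\omega}.
\]
An infected node $u\ne v$ contributes to the drift of $F$ at most
\[
\varrho^{|u|}\bigl[-\varepsilon-(1+\omega)a_u+(1+\varepsilon)\beta a_u/\varrho+(1+\varepsilon)\beta\kappa\varrho\bigr]\le0.
\]
Thus $F$ is a supermartingale until $v$ is infected, and this infection has probability at most $\varrho^k$. Generation $k$ is therefore reached with probability at most $(m\varrho)^k\to0$.
\end{proof}

\section{Adaptation Rates for Epidemic Eradication}

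The sharp thresholds tell us which homogeneous rates eradicate an epidemic that would survive without adaptation.

\begin{corollary}
Fix $R>1$, and let $\beta$ be $R$ times the static threshold. Far enough along the sequence of offspring distributions, the following statements hold.

(a) In the setting of Theorem~\ref{thm:general}, or of Theorem~\ref{thm:power} with $\tau>5/2$, the epidemic dies out if $\Gamma R^2<1$ and survives if $\Gamma R^2>1$.

(b) In the setting of Theorem~\ref{thm:power} with $\tau<5/2$, it dies out if $1+\omega>R$ and survives if $1+\omega<R$.
\end{corollary}

The two cases call for different policies. In case (b), no reconnecting rate $\psi>0$ achieves eradication if $\phi\le(R-1)\delta$. In case (a), the inequality $\Gamma<\psi/(\psi+\phi)$ shows that \emph{every} cutting rate $\phi>0$ suffices, provided that
\[
\psi\le\frac{\phi}{R^2-1}.
\]
The reason is that a hub stays infected for many recovery periods. Its edges then have time to reach the fraction $\psi/(\psi+\phi)$, however slowly they are cut. The reconnecting rate is held fixed in the design method of~\cite{OP}. In case (a), it can by itself raise the threshold by any prescribed factor.

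\section{Conclusion}

We have found the leading-order threshold of the homogeneous ASIS model over two families of random trees with growing hubs. The effect of adaptation depends on the topology: it is given by $1+\omega$ for truncated power laws with $2<\tau<5/2$, and by $\Gamma^{-1/2}$ in the other cases that we treated. Our threshold results concern trees and fixed rates. We have not transferred them to finite configuration models or treated the exponents $\tau=5/2$ and $\tau=3$. A sharp comparison of the adaptive and static thresholds over arbitrary graphs also remains open.

\appendix

\section{The Optimal Way to Extinction}\label{app:control}

We prove Lemma~\ref{lem:control}. Since $(p-q)'=-(1+\psi)(p-q)+\phi(1+x)q$, we have $0\le q\le p$. This gives the first inequality.

Extend $x$ by $1$ on $(-\infty,0)$ and by $0$ on $(t,\infty)$. Where $x=0$, we have $(\psi p+q)'=-Bq$. This proves the equality case. It also reduces the second inequality to $\int(1-x)q\ge\Gamma$, where integrals without limits are over $\mathbb R$.

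Define $g$ and $G$ by $g=G=1$ on $[t,\infty)$ and
\[
g'=(B+\phi x)g-B(1-x),\qquad G'=G-g.
\]
Both take values in $[0,1]$ and decay exponentially at $-\infty$. We have $(qg)'=(xa+\psi p)g-B(1-x)q$ and $(pG)'=xaG-pg$. Integration gives
\begin{equation}\label{eq:adjoint}
B\int(1-x)q=\int xag+\psi\int xaG.
\end{equation}
Put $I_g=\int(1-x)(1-g)$ and $I_G=\int(1-x)(1-G)$. Integrating the identities
\[
g'=(B+\phi)xg-B(1-x)(1-g),\qquad xG=G'+xg+(1-x)(g-G),
\]
we obtain
\begin{equation}\label{eq:gG}
\int xg=\frac{1+BI_g}{B+\phi},\qquad
\int xG=1+\frac1{B+\phi}+I_G-\frac{\phi I_g}{B+\phi}.
\end{equation}

The last term is the possible gain from an intermittent trajectory. We show that it is offset by $I_G$ and by the return of edges. For $u<v$, let $X(u,v)=\int_u^vx$. Variation of constants gives
\begin{align}
a(v)-\bar a&=\bar a\phi\int_{-\infty}^v(1-x(u))e^{-\psi(v-u)-\phi X(u,v)}\,du\ \ge\ 0,\label{eq:a}\\
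\frac{\phi(1-g(u))}{B+\phi}&=\int_u^\infty e^{-B(v-u)}\,\phi x(v)e^{-\phi X(u,v)}\,dv.\nonumber
\end{align}
Since $(1-G)'\le1-G$, we have $1-G(v)\le e^{v-u}(1-G(u))$. As $B\ge\max\{1,\psi\}$, it follows that
\[
e^{-B(v-u)}\le G(v)e^{-\psi(v-u)}+1-G(u).
\]
Integrate this against $\phi x(v)e^{-\phi X(u,v)}dv$, a measure of mass at most one on $(u,\infty)$. Then integrate against $(1-x(u))\,du$. By \eqref{eq:a}, the result is
\[
\frac{\phi I_g}{B+\phi}\le\frac1{\bar a}\int x(a-\bar a)G+I_G.
\]
Together with \eqref{eq:gG} and $a\ge\bar a$, this gives
\[
\int xaG\ge\bar a\Bigl(1+\frac1{B+\phi}\Bigr),\qquad \int xag\ge\frac{\bar a}{B+\phi}.
\]
Hence \eqref{eq:adjoint} is at least $\psi\bar a+\bar q=B\Gamma$. \qed

\section{Survival}\label{app:survival}

Because the process is not known to be monotone, we cannot discard the rest of the network. Instead, we find an event in the randomness of one hub that keeps it active regardless of all other infections.

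\subsection{Proof of Theorem~\ref{thm:hub}}

Let $y$ be infected at time zero, and write $x=x_y$. Select $n$ of its neighbors and put $s=\beta^2n$. We allow any infection rate $\beta'\ge\beta$, split as $\beta+(\beta'-\beta)$. Let $n_{ij}$ count the selected neighbors in state $i$ whose edge to $y$ is in state $j$. Define
\[
a=\frac{n_{01}+n_{11}}n,\qquad p=\frac{n_{10}+n_{11}}{\beta n},\qquad q=\frac{n_{11}}{\beta n}.
\]
We single out eight classes of transitions:
\begin{center}
\begin{tabular}{cll}
\hline
Classes&Transition&Total rates\\ \hline
1&$y$ infects a selected neighbor\quad&$\beta xn_{01}$\\
2, 3&a selected neighbor recovers&$n_{11}$,\ \ $n_{10}$\\
4, 5&its edge to $y$ is cut&$\phi(1+x)n_{11}$,\ \ $\phi xn_{01}$\\
6, 7&its edge to $y$ returns&$\psi n_{10}$,\ \ $\psi n_{00}$\\
8&it infects $y$&$\beta(1-x)n_{11}=s(1-x)q$\\ \hline
\end{tabular}
\end{center}
We use the random time change construction of a Markov chain~\cite{EK}. Class $k$ occurs at the points of an independent unit Poisson process $\Pi_k$, run at the total rate of the class. The neighbor involved is chosen uniformly among the eligible ones. The node $y$ recovers at the points of a further unit Poisson process $\Pi_0$. All other transitions leave $a$ unchanged and cannot decrease $x$, $p$, or $q$.

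\emph{Constants.} Fix $\varepsilon<\Gamma/6$ and put
\[
h=\Gamma-3\varepsilon,\qquad t_*=e^{(\Gamma-4\varepsilon)s},\qquad c_1=\tfrac14\psi\varepsilon e^{-2(B+\phi)}.
\]
For a given $x$, the solution of \eqref{eq:fluid} increases with its initial value. It depends continuously on $x\in L^1$, and it converges to the equilibrium when $x\equiv1$. We can thus choose $w_0\ge1$ and $\delta_0\in(0,1]$ with the following property. If $\int_0^{w_0}(1-x)\le\delta_0$, then every nonnegative solution is at least $(1-\varepsilon/2)(\bar a,\bar a,\bar q)$ at time $w_0$. Set $w=1+w_0(2+1/(c_1\delta_0))$. Below, $o(1)$ refers to $\beta\to0$ and $s\to\infty$.

\emph{The good event.} For a small constant $\delta_1>0$, let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item[(i)] $\Pi_0$ has no point in $[0,w]$. It has at most $\delta_1s-1$ points in each subinterval of $[0,t_*+2w]$ of length $w$.
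\item[(ii)] $\Pi_8$ has more than $\delta_1s$ points in each subinterval of $[0,(t_*+3)s]$ of length $hs$.
\item[(iii)] For $1\le k\le7$, the number of points of $\Pi_k$ in any subinterval of $[0,2Bn(t_*+w)]$ differs from its length $v$ by at most $\beta^{1/4}(v+\beta n)$.
\end{enumerate}
We use Poisson tail bounds and a union bound over integer endpoints. The second part of (i) fails with probability at most $Ct_*e^{-cs\log s}$. For small $\delta_1$, (ii) fails with probability at most $Cst_*e^{-(h-\varepsilon/2)s}$. Condition (iii) fails with probability at most $C(nt_*)^2e^{-cs/\sqrt\beta}$. Hence $P(\mathcal E)=e^{-w}-o(1)$. The event $\mathcal E$ depends only on $\Pi_0,\dots,\Pi_8$.

The rest of the argument is deterministic on $\mathcal E$. Consider an interval $[t_1,t_2]\subset[0,t_*+w]$ of length at most $w$. By (i), $y$ is reinfected at most $\delta_1s$ times in it. By (ii), therefore,
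\begin{equation}\label{eq:cost}
\int_{t_1}^{t_2}(1-x)q\le h.
\end{equation}
Here the clock of $\Pi_8$ stays in the range covered by (ii), as one sees by first applying the argument to the successive intervals $[jw,(j+1)w]$.

We also need the following elementary fact. Suppose that the increment of $F$ over every subinterval is at least $\int(f-kF)-e$, where $k\ge0$ and $e\ge0$ is a constant. Then $F$ is at least the solution of $F'=f-kF$ with the same initial value, minus $e$. Indeed, in the variation of constants formula the error is integrated against an increasing kernel bounded by one.

By (iii), this fact applies to $p$ with $(f,k)=(0,2)$, and to $q$ with $(f,k)=(\psi p/2,2(B+\phi))$. Thus
\begin{equation}\label{eq:crude}
p(t_2)\ge e^{-2w}p(t_1)-o(1),\qquad
q(t_2)\ge\frac\psi2\int_{t_1}^{t_2}e^{-2(B+\phi)(t_2-u)}p(u)\,du-o(1).
\end{equation}
Call a time \emph{high} if $p\ge\beta^{-1/8}$. The drifts of $(a,p,q)$ due to classes 1--7 differ from \eqref{eq:fluid} by $O(\beta q)$. In the absence of high times, the errors allowed by (iii) are $O(\beta^{1/8})$. Applying the same fact to $a$, $p$, and $q$ in turn gives the following comparison.
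\begin{itemize}
\item[(C)] If $[t_1,t_2)$ contains no high time, then $(a,p,q)$ is at least the solution of \eqref{eq:fluid} with the same $x$ and the same value at $t_1$, minus $o(1)$.
\end{itemize}

\emph{Renewal.} Call a time \emph{good} if it is high or if $(a,p,q)\ge(1-\varepsilon)(\bar a,\bar a,\bar q)$. By (i) and (C), there is a good time in $[0,w]$.

Let $t\le t_*$ be good. Until the first high time in $[t,t+w]$, (C) bounds $(a,p,q)$ below by $1-\varepsilon$ times the solution started at the equilibrium, minus $o(1)$. Lemma~\ref{lem:control} and \eqref{eq:cost} then give
\[
p\ge(1-\varepsilon)\Gamma-h-o(1)\ge\varepsilon.
\]
From the first high time on, \eqref{eq:crude} gives $p\ge\varepsilon$ as well. So $p\ge\varepsilon$ on $[t,t+w]$, and by \eqref{eq:crude}, $q\ge c_1$ on $[t+1,t+w]$.

By \eqref{eq:cost}, $y$ is susceptible for a total time at most $1/c_1$ in $[t+1,t+w]$. Some subinterval of length $w_0$ therefore has $\int(1-x)\le\delta_0$. Either this subinterval contains a high time, or its right endpoint is good by (C). In both cases $[t+1,t+w]$ contains a good time.

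By induction, $p\ge\varepsilon$ on $[w,t_*]$, and hence $q\ge c_1$ on $[w+1,t_*]$. Since $c_1w>1$, \eqref{eq:cost} shows that on $\mathcal E$,
\begin{equation}\label{eq:active}
y\text{ is infected at some time in every subinterval of }[w+1,t_*]\text{ of length }w.
\end{equation}
Taking $n=d$ and renaming $\varepsilon$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:survival}}

We pass the infection from hub to hub along paths, following the strategy of~\cite{Pemantle,CD,HDper}. Condition on the root having at least $d$ children, and call it a \emph{candidate}. For each candidate $y$, select its first $n=\lceil(1-\varepsilon)d\rceil$ children for the construction above. Call its next $d-n$ children \emph{exits}. The next candidates are the nodes at distance $\ell$ below $y$ that are reached through an exit and have at least $d$ children. Their expected number is $(d-n)m^{\ell-1}P(D\ge d)$.

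Each candidate $y$ has its own processes $\Pi_0,\dots,\Pi_8$. It also has ordinary Poisson clocks for the edges and interior nodes of the paths to the next candidates. Each such edge has a reconnecting clock, a cutting clock for each endpoint, and a downward infection clock of rate $\beta$. Each such node has a recovery clock. We start all these clocks when $y$ is first infected, since nothing happens below $y$ before then. Different candidates use disjoint sets of clocks.

Divide $[w+1,t_*]$ into slots of length $w+\ell$. Call a slot \emph{clear} if $\Pi_0$ has no point in its first $w+1$ time units. Since $\ell\le2s$, the number of slots tends to infinity. With probability at least $e^{-w}/2$, the event $\mathcal E$ holds and a fraction at least $e^{-w-1}/2$ of the slots are clear. In that case we call $y$ \emph{successful}. By \eqref{eq:active}, a successful $y$ is infected throughout time unit $[w,w+1]$ of each clear slot.

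Let $y=u_0,\dots,u_\ell$ be the path to a next candidate. In a given clear slot, put $I_i=[w+i-1,w+i]$ and require the following for $1\le i\le\ell$:
\begin{itemize}
\item the edge $\{u_{i-1},u_i\}$ has no cutting mark in $I_i$;
\item it has a reconnecting mark in the first half of $I_i$ and an infection mark in the second half;
\item if $i<\ell$, the node $u_i$ has no recovery mark in $I_i\cup I_{i+1}$.
\end{itemize}
These requirements force the infection of $u_\ell$. They hold with probability at least $(c\beta)^\ell$, independently over slots and independently of $\Pi_0,\dots,\Pi_8$.

Declare $u_\ell$ an offspring of $y$ if $y$ is successful and the requirements hold in some clear slot. This defines a Galton--Watson process, all of whose members are eventually infected. After decreasing $c$, its offspring mean is at least
\[
c\,d\,P(D\ge d)\,m^{\ell-1}\min\bigl\{1,(c\beta)^\ell e^{(\Gamma-6\varepsilon)\beta^2d}\bigr\}.
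\]
Renaming $\varepsilon$ completes the proof. \qed

\section{Extinction}\label{app:extinction}

We prove Proposition~\ref{prop:extinction}. The tree may contain arbitrarily large groups of hubs that reinfect one another, and we control them by a recursion. Products over subtrees were used for the static model in~\cite{BNNS,NNS}. The recursion below uses no monotone coupling, and it retains the exact exponent $\Gamma$. Throughout, $\beta$ is sufficiently small and $\eta=\beta^\varepsilon$, so that $\beta=\eta^2\mu$.

\subsection{A recursion over a finite tree}

Consider a finite rooted tree in which node $y$ has $D_y$ children. Starting from the leaves, define
\begin{equation}\label{eq:Z}
Y_y=T(D_y)\prod_{c\text{ child of }y}Z_c,\qquad Z_y=1+\mu(Y_y-1),\qquad b_y=\log Z_y.
\end{equation}
Call $y$ \emph{light} if $Y_y\le1+\eta$, and \emph{heavy} otherwise. A light node $u$ and a heavy node $z$ satisfy
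\begin{equation}\label{eq:light}
\beta^2D_u\le\eta,\qquad \sum_cb_c\le\eta,\qquad b_u\ge\frac\mu2\Bigl(\beta^5+\sum_cb_c\Bigr),\qquad b_z\ge\frac{\beta}{2\eta},
\end{equation}
where the sums run over the children of $u$.

Run the ASIS model on the subtree of $y$ alone. As a function of the initial state, let
\[
f_y=E\exp\Bigl(-2\beta\int_0^\infty x_y\,dt\Bigr).
\]
By first-step analysis, the generator of this process maps $f_y$ to $2\beta x_yf_y$. Also, $f_y=1$ when the subtree contains no infected node.

\begin{lemma}\label{lem:recursion}
If $y$ is heavy, then $f_y\ge(1+\beta)/Z_y$ in every state.
\end{lemma}

\begin{proof}
We use induction from the leaves. Let $L$ be the generator on the subtree of $y$. Write $x=x_y$ and $s=\beta^2D_y$. Let $|u|$ be the distance from $y$ to $u$, let $u^-$ be the parent of $u$, and let $a_u$ be the state of the edge $\{u^-,u\}$.

Let $\mathcal A$ and $\mathcal B$ be the sets of light and heavy children of $y$. Let $\mathcal R\supset\mathcal A$ be the set of light proper descendants that are joined to $y$ through light nodes only. Let $\partial$ be the set of heavy nodes whose parent lies in $\mathcal R$. Put $\nu_u=(4\beta)^{|u|}$ and $S=\sum_{c\in\mathcal A}b_c\le D_y$. Iterating the third inequality of \eqref{eq:light} gives
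\[
S\ge\beta^5\sum_{u\in\mathcal R}(\mu/2)^{|u|}+\sum_{z\in\partial}(\mu/2)^{|z|-1}b_z.
\]
Since $4\beta=8\eta^2(\mu/2)$, we obtain
\begin{equation}\label{eq:sums}
\sum_{u\in\mathcal R}\nu_u\le\beta^{-7}s,\qquad
\sum_{z\in\partial}\nu_{z^-}b_z\le8\eta^2S,\qquad
\beta\sum_{z\in\partial}\nu_{z^-}\le16\eta^3S.
\end{equation}

\emph{Step 1: differential inequalities.} Define
\begin{gather*}
P=\beta\sum_{c\in\mathcal A}x_c,\qquad Q=\beta\sum_{c\in\mathcal A}a_cx_c,\qquad N=\beta^2\sum_{c\in\mathcal A}a_c,\qquad I=\beta^2\sum_{u:\,u^-\in\mathcal A}x_u,\\
J=\sum_{u\in\mathcal R\setminus\mathcal A}\nu_ux_u,\qquad H=\sum_{z\in\partial}\nu_{z^-}(1-f_z),\qquad U=\beta\sum_{z\in\partial}\nu_{z^-}x_z.
\end{gather*}
The transition rates give
\begin{equation}\label{eq:first}
\begin{aligned}
LP&\le xN+I-P, & LQ&\le xN+I+\psi P-(B+\phi x)Q,\\
LN&\le\psi s-(\psi+\phi)xN,\qquad & Lx&\ge(1-x)Q-x.
\end{aligned}
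\end{equation}

Next we bound $LJ+4I$. An infected node $u\in\mathcal R\setminus\mathcal A$ contributes $-\nu_u$ by recovery. It contributes at most $\nu_u/4$ through its parent and at most $4\eta\nu_u$ through its children. An infected $c\in\mathcal A$ contributes at most $16\eta\beta$, and an infected $z\in\partial$ at most $\beta\nu_{z^-}$.

For $z\in\partial$, the induction hypothesis and \eqref{eq:light} give $f_z\ge1/2$ and $1-f_z\le b_z$. In particular, an infection of $z$ by its parent increases $1-f_z$ by at most $b_z$. Therefore
\begin{equation}\label{eq:deep}
LJ\le-4I-\tfrac12J+16\eta P+U,\qquad LH\le-U+\beta\eta(4P+J).
\end{equation}

\emph{Step 2: the probability of no return.} Set
\[
\Phi=\frac{\psi P+Q}{B}+20\eta P+J+H,\qquad W=e^{-\Phi}\prod_{c\in\mathcal B}f_c\in(0,1].
\]
By \eqref{eq:first} and \eqref{eq:deep}, $L\Phi\le-Q+2sx$. Each transition changes at most one factor of $W$, and $Le^{-\Phi}\ge-e^{-\Phi}L\Phi$ by convexity. For $c\in\mathcal B$ we have $Lf_c\ge(2\beta x_c-\beta x)f_c$. Hence
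\begin{equation}\label{eq:W}
LW\ge\Bigl(Q+\beta\sum_{c\in\mathcal B}x_c-\sigma x\Bigr)W,\qquad \sigma=2s+\beta|\mathcal B|.
\end{equation}
The function $W$ does not depend on $x$, and $Q+\beta\sum_{\mathcal B}x_c$ bounds the rate at which $y$ is infected. Starting from $x=0$, the process $W$, set to zero when $y$ is infected, is thus a bounded submartingale. Consequently,
\begin{equation}\label{eq:noreturn}
\text{from a state with }x=0,\text{ the node }y\text{ is never infected with probability at least }W.
\end{equation}
Steps 1 and 2 do not require $y$ to be heavy.

If $x=1$ initially, let $t_r$ be the first recovery time of $y$. By \eqref{eq:W}, $E[W(t);t_r>t]\ge W(0)e^{-(1+\sigma)t}$. Integration over $[0,1]$ gives $E[W(t_r);t_r\le1]\ge W(0)/(2+2\sigma)$. Combining this with \eqref{eq:noreturn}, we find that from every state,
\begin{equation}\label{eq:short}
\int_0^\infty x\,dt\le1\quad\text{with probability at least}\quad\frac{W}{2(1+\sigma)}.
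\end{equation}

\emph{Step 3: the mean of $\Phi$.} By \eqref{eq:sums}--\eqref{eq:deep},
\[
L(P+J)\le-\tfrac12(P+J)+s+16\eta^3S,\qquad P+J\le\beta^{-7}s.
\]
Put $w=14\log(1/\beta)$. From every initial state, $E[P+J]\le3s+32\eta^3S$ at all times after $w$.

Let $\langle F\rangle=w^{-1}\int_w^{2w}E[F(t)]\,dt$. By Dynkin's formula, $\langle LF\rangle\ge-E[F(w)]/w$ for $F\ge0$, and $\langle Lx\rangle\le1$. Write $e_*=1+\eta s+s/w+\eta^3S$. We average the inequalities for $J$, $N$, $P$, and $x$, in this order, and obtain
\[
\langle I+J\rangle=O(e_*),\qquad \langle xN\rangle\le\bar as+O(e_*),\qquad
\langle P\rangle\le\bar as+O(e_*),\qquad \langle(1-x)Q\rangle\le2.
\]
The last bound lets us replace $B+\phi x$ by $B+\phi$ in the inequality for $Q$. Hence $\langle Q\rangle\le\bar qs+O(e_*)$. Since $H\le8\eta^2S$ and $(\psi\bar a+\bar q)/B=\Gamma$, we conclude that
\begin{equation}\label{eq:mean}
\langle\Phi\rangle\le(\Gamma+\varepsilon/2)s+S+C.
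\end{equation}

\emph{Step 4: repeated attempts.} Choose $t\in[w,2w]$ with $E[\Phi(t)]\le\langle\Phi\rangle$. Jensen's inequality and the induction hypothesis give
\[
E[W(t)]\ge e^{-\langle\Phi\rangle}\prod_{c\in\mathcal B}\frac{1+\beta}{Z_c}.
\]
We have $1+\sigma\le(1+2s)(1+\beta)^{|\mathcal B|}$ and $e^S=\prod_{\mathcal A}Z_c$. Also $(1+2s)e^{(\Gamma+\varepsilon/2)s}\le CT(D_y)$. By \eqref{eq:short} and \eqref{eq:mean}, from every state the total infected time of $y$ is at most $2w+1$ with probability at least $1/M$, where $M=CY_y$.

By the strong Markov property, this total time is dominated by $2w+1$ times a geometric variable of mean $M$. With $u=2\beta(2w+1)$, we obtain $f_y\ge1/(1+M(e^u-1))$. Thus
\[
\frac{1+\beta}{f_y}\le1+C\beta\log(1/\beta)\,Y_y\le1+\tfrac12\mu\eta Y_y\le Z_y.
\]
The last inequality holds because $Y_y>1+\eta$.
\end{proof}

\subsection{Transmission along a path}

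Let $y_0,\dots,y_k$ be a path in a finite tree, and root the tree at $y_k$. Start with only $y_0$ infected, and let $\pi_j$ be the probability that $y_j$ is ever infected. Call a child of $y_i$ other than $y_{i-1}$ a \emph{side child}. We claim that
\begin{equation}\label{eq:path}
\pi_k\le\prod_{i=0}^{k-1}\Bigl[\mu\,T(D_{y_i})\prod_{c\text{ side child of }y_i}Z_c\Bigr].
\end{equation}

Until $y_j$ is infected, its subtree evolves autonomously. For $j\ge1$, we can therefore apply \eqref{eq:noreturn} at $y_j$. If $y_0,\dots,y_{j-1}$ are all light, this gives $\pi_j\le\Phi\le(4\beta)^j$. Otherwise, let $y_i$ be the last heavy node among them. Then, with $f_{y_i}$ evaluated at the initial state,
\[
\pi_j\le(4\beta)^{j-i-1}(1-f_{y_i})\le(4\beta)^{j-i-1}\pi_i\,(1-1/Z_{y_i}).
\]
The second inequality uses Lemma~\ref{lem:recursion} at the first infection of $y_i$.

Iterating, we bound $\pi_k$ by a product over $i<k$, with a factor $4\beta$ for each light $y_i$ and a factor $1-1/Z_{y_i}$ for each heavy one. Each factor is at most $\mu Y_{y_i}/Z_{y_i}$. By \eqref{eq:Z}, the terms $Z_{y_i}$ telescope, and \eqref{eq:path} follows.

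\subsection{Proof of Proposition~\ref{prop:extinction}}

Both $\mu$ and $T(d)$ are nondecreasing in $\beta$. Condition \eqref{eq:extinction} therefore persists when $\beta$ is decreased, and it suffices to treat $\beta'=\beta$.

We use a fractional moment, as Lyons and Pemantle~\cite{LP} do for random products on trees. Comparing derivatives in $Y\ge1$ shows that
\[
(1+\mu(Y-1))^\theta-1\le\mu^\theta(Y^\theta-1).
\]
We claim that $E[Z^\theta]\le1+r$ at the root of a Galton--Watson tree truncated at any depth. For depth zero, this follows from \eqref{eq:extinction} and $T(0)\le T(D)$. If it holds at one depth, then at the next depth
\[
E[Z^\theta]-1\le\mu^\theta E[T(D)^\theta e^{rD}-1]
\le\mu^\theta\bigl(rE[DT(D)^\theta e^{rD}]+E[T(D)^\theta-1]\bigr)\le r.
\]

Now truncate the tree at generation $k$. This does not affect the process until that generation is reached. Apply \eqref{eq:path} to the path from the original root to each node of generation $k$, and use $\pi_k\le\pi_k^\theta$. Rerooting does not increase the number of children of $y_0,\dots,y_{k-1}$. The subtrees of the side children are independent truncated Galton--Watson trees. Hence generation $k$ is reached with probability at most
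\[
\Bigl(\mu^\theta E\bigl[D\,T(D)^\theta(1+r)^{D-1}\bigr]\Bigr)^k.
\]
By \eqref{eq:extinction}, this tends to zero as $k\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem{Gross} T.~Gross, C.~J.~Dommar D'Lima, and B.~Blasius, Epidemic dynamics on an adaptive network, Phys. Rev. Lett. \textbf{96}, 208701 (2006).

\bibitem{Guo} D.~Guo, S.~Trajanovski, R.~van de Bovenkamp, H.~Wang, and P.~Van Mieghem, Epidemic threshold and topological structure of susceptible-infectious-susceptible epidemics in adaptive networks, Phys. Rev. E \textbf{88}, 042802 (2013).

\bibitem{OP} M.~Ogura and V.~M.~Preciado, Epidemic processes over adaptive state-dependent networks, arXiv:1602.08456.

\bibitem{Pemantle} R.~Pemantle, The contact process on trees, Ann. Probab. \textbf{20}, 2089 (1992).

\bibitem{CD} S.~Chatterjee and R.~Durrett, Contact processes on random graphs with power law degree distributions have critical value 0, Ann. Probab. \textbf{37}, 2332 (2009).

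\bibitem{MVY} T.~Mountford, D.~Valesin, and Q.~Yao, Metastable densities for the contact process on power law random graphs, Electron. J. Probab. \textbf{18}, no.~103 (2013).

\bibitem{HDper} X.~Huang and R.~Durrett, The contact process on periodic trees, arXiv:1909.10441.

\bibitem{Fernley} J.~Fernley, The local survival threshold of the contact process on regular and periodic trees, arXiv:2611.37823.

\bibitem{Equal} Equal positive critical values for the contact process on a supercritical Galton--Watson tree, arXiv:2612.45326.

\bibitem{HD} X.~Huang and R.~Durrett, The contact process on random graphs and Galton--Watson trees, arXiv:1810.06040.

\bibitem{BNNS} S.~Bhamidi, D.~Nam, O.~Nguyen, and A.~Sly, Survival and extinction of epidemics on random graphs with general degree, Ann. Probab. \textbf{49}, 244 (2021).

\bibitem{NNS} D.~Nam, O.~Nguyen, and A.~Sly, Critical value asymptotics for the contact process on random graphs, arXiv:1910.13958.

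\bibitem{CPS} C.~Castellano and R.~Pastor-Satorras, Competing activation mechanisms in epidemics on networks, Sci. Rep. \textbf{2}, 371 (2012).

\bibitem{CSW} S.~Chatterjee, D.~Sivakoff, and M.~Wascher, The effect of avoiding known infected neighbors on the persistence of a recurring infection process, arXiv:1811.00627.

\bibitem{FMO} J.~Fernley, P.~M\"orters, and M.~Ortgiese, The contact process on a graph adapting to the infection, arXiv:2312.06251.

\bibitem{COSS} N.~Cardona-Tob\'on, M.~Ortgiese, M.~Seiler, and A.~Sturm, The contact process on dynamical random trees with degree dependence, arXiv:2406.12689.

\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, New York, 1986), Sec.~6.4.

\bibitem{LP} R.~Lyons and R.~Pemantle, Random walk in a random environment and first-passage percolation on trees, Ann. Probab. \textbf{20}, 125 (1992).

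\end{thebibliography}

\end{document}
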